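# A Sharp Decidability Threshold for Synthesizing Loop-free Polynomial Programs without Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based synthesis of polynomial programs needs a degree for every hole. When synthesis fails, the programmer cannot tell whether to raise the degrees or to add a branch. We determine when an algorithm can make this distinction for loop-free programs.

We are given a compact semialgebraic precondition of dimension at most $m$ and a postcondition on $k$ real outputs, built from strict polynomial inequalities. We ask for a correct loop-free program with at most $c$ control-flow paths, whose guards and assignments are polynomials of arbitrary degree. We prove that the existence of such a program is decidable if and only if $m\le\max\{1,2c-3\}$ or $k=c=1$. In these cases we give a sound, complete and terminating synthesis algorithm. In all other cases the problem is undecidable even for specifications in linear arithmetic, and the required degree has no computable bound. For $c\ge3$, undecidability already holds with one output and $2c-2$ inputs ranging over the unit cube.

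## 1 Introduction

***Template-based Synthesis.*** In template-based synthesis, a programmer writes a specification and a program with holes, and an engine fills the holes. Goharshady, Hitarth, Mohammadi and Motwani [12] developed this approach for polynomial programs over the reals. They showed that the problem is decidable and NP-hard, and reduced it to quadratic programming by means of Stellensätze. For bounded variables and strongly positive assertions, their reduction is complete once the certificates have a high enough degree.

***Completeness.*** These guarantees are relative to a template, which fixes the degree of each hole. If no degree is known, one can try all degrees in turn. This finds a program whenever one exists, but runs forever if the sketch has too few branches. The question raised in [12] is which families of programs admit sound and complete synthesis. We answer its decidability part for the following setting, in which no degree is supplied.

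***Our Setting.*** The precondition is a compact set $K\subseteq\mathbb R^n$. The postcondition is a positive boolean combination of strict polynomial inequalities in the $n$ inputs and $k$ outputs. These assumptions are the counterparts of boundedness and strong positivity in [12]. The programmer chooses only a number $c$, and any loop-free polynomial program with at most $c$ paths is acceptable.

```
@pre: -1 <= x <= 1;                 @pre: -1 <= x <= 1;
y = [?];                            if (x >= 0) y = x/2 + 7/4;
                                    else        y = x/2 - 7/4;
@post: -1 < y^3 - 3y - 4x < 1;      @post: -1 < y^3 - 3y - 4x < 1;
```
*Figure 1. A sketch with no solution of any degree (left), and a correct program with two branches (right).*

**Example 1.1.** Suppose a continuous function $y(x)$ satisfies the specification in Figure 1. Then $y(-1)<-2$ and $y(1)>2$, so $y$ takes the value $-1$ before it first takes the value $1$. But $y=-1$ requires $x>1/4$, and $y=1$ requires $x<-1/4$. Thus no polynomial fills the hole. With a second branch, affine expressions suffice.

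***Decidability and Hardness.*** Our main result locates the boundary of decidability for all values of the three parameters.

**Theorem 1.2.** *Let $m\ge0$ and $k,c\ge1$. Consider specifications with a compact semialgebraic precondition of dimension at most $m$ and an open semialgebraic postcondition on $k$ outputs. The existence of a correct loop-free polynomial program with at most $c$ paths is decidable if and only if*
$$m\le\max\{1,\,2c-3\}\qquad\text{or}\qquad k=c=1. \tag{1}$$
*When (1) fails, the problem is undecidable even for specifications in linear arithmetic.*

For example, the existence of a three-branch program is decidable for three inputs and any number of outputs. It is undecidable for four inputs and one output.

***Our Contributions.***

- *Complete Algorithm:* One algorithm handles all cases of (1). It returns a correct program with rational coefficients, or reports that no degree suffices (Theorem 3.10).
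- *Matching Undecidability:* Every other case is undecidable. The postcondition can be taken to be linear (Theorem 1.2), or to be one strict polynomial inequality (Proposition 4.8).
- *Few Variables:* For $c\ge3$, the threshold is attained on the unit cube with a single output (Theorem 4.3).
- *No Degree Bound:* Outside (1), no computable function of the specification bounds the degree needed in the holes (Corollary 4.7).

***Novelty.*** To our knowledge, neither the threshold nor a terminating algorithm throughout the range (1) was previously known. The algorithm rests on a reduction from open semialgebraic specifications to finite homotopy problems. The main lower bound encodes Diophantine equations as intersections of flat pieces inside a cube of exactly the critical dimension.

***Limitations.*** Our programs are loop-free, and every hole may read all inputs. The algorithm uses exhaustive search. We prove no running-time bound and have not implemented it. The classification is complete in terms of the dimension of $K$. If one counts input variables instead, the cases $n=c=2$ and $(n,k,c)=(2,2,1)$ remain open.

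***Related Works.***

- *Synthesis over the reals:* The methods of [12], and the Skolemization method of Chatterjee et al. [7], take a degree as input. Akshay et al. [1] synthesize programs with rational inputs and outputs, allow loops, and relate that problem to Hilbert's tenth problem over $\mathbb Q$. If equalities are allowed in our postconditions, Denef's theorem on Diophantine equations over $\mathbb R[x]$ [9] gives undecidability with one input. Some restriction such as strictness is therefore necessary.
- *Topology of algorithms:* Smale [22] bounded the branching of algorithms from below using the Schwarz genus [21]. Lemma 2.1 is his observation, together with a converse that holds for strict specifications.
- *Undecidability in homotopy theory:* Čadek et al. [5] proved that extendability of continuous maps is undecidable beyond the stable range, and Franek and Krčál [11] transferred this to robust satisfiability. Undecidability for $c=1$ with sufficiently many variables follows easily from these works. From [5] we take the idea of encoding bilinear equations by maps into a wedge of spheres. Our low-dimensional cases use ideas of Büchi and Senger [4], Ciobanu and Garreta [8], and Mihailova [17].
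- *Algorithms in the stable range:* Čadek, Krčál and Vokřínek [6] solve stable lifting problems. Filakovský and Vokřínek [10] compute homotopy classes of maps from diagrams of dimension at most $2r$ to $r$-connected diagrams. Proposition 3.9 follows their strategy of suspending the problem to make it linear. We prove it directly, because we need dimension $2r+1$ and an indexing poset that is part of the input.

***Organization.*** Section 2 defines the problem. Section 3 presents the algorithm and proves it sound and complete. Section 4 proves the undecidability results.

## 2 Degree-free Synthesis of Polynomial Programs

***Specifications.*** A *specification* is a pair $(K,U)$. Here $K\subseteq\mathbb R^n$ is nonempty and compact, and $U$ is a relatively open subset of $K\times\mathbb R^k$. Both are semialgebraic and are given by formulas with rational coefficients. Openness is equivalent to having a description on $K\times\mathbb R^k$ by a positive boolean combination of strict inequalities [2, Theorem 2.7.2]. The specification is *linear* if all its inequalities are affine.

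The *fibre* $U_x=\{y:(x,y)\in U\}$ is the set of acceptable outputs on input $x$. A *selection* over $W\subseteq K$ is a continuous map $s:W\to\mathbb R^k$ with $s(x)\in U_x$ for all $x\in W$.

***Programs.*** We use the loop-free fragment of the language of [12]: polynomial assignments, sequencing, and conditionals with polynomial guards. Inputs are read-only, and all other variables start at $0$. A program is *correct* if its output on each $x\in K$ lies in $U_x$. A *$c$-branch program* has the form

```
if (g_1(x) >= 0) y = P_1(x);
else if (g_2(x) >= 0) y = P_2(x);
...
else y = P_c(x);
```

where the $g_i$ are polynomials and the $P_i$ are polynomial maps.

**Lemma 2.1.** *For a specification $(K,U)$ and $c\ge1$, the following are equivalent.*

1. *Some loop-free polynomial program with at most $c$ control-flow paths is correct.*
2. *There are continuous maps $s_1,\dots,s_c:K\to\mathbb R^k$ such that every $x\in K$ has an index $i$ with $s_i(x)\in U_x$.*
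3. *$K$ is covered by $c$ relatively open sets, each of which has a selection.*
4. *Some $c$-branch program with rational coefficients is correct, and remains correct if each test may go either way when $g_i(x)=0$.*

*Proof.* Each path computes a polynomial map, so 1 implies 2. The sets $\{x:s_i(x)\in U_x\}$ are open, so 2 implies 3. Clearly 4 implies 1.

Assume 3, and choose a partition of unity $u_1,\dots,u_c$ with supports inside the sets of the cover. The graph of the $i$-th selection over $\operatorname{supp}u_i$ is a compact subset of $U$. By the Stone–Weierstrass theorem, some rational polynomial map $P_i$ is also a selection over $\operatorname{supp}u_i$. Choose a rational polynomial $g_i$ within $1/(3c)$ of $u_i-1/(2c)$ on $K$.

If $g_i(x)\ge0$, then $u_i(x)>0$. If $g_i(x)\le0$ for all $i<c$, then $u_i(x)<1/c$ for all $i<c$, so $u_c(x)>0$. This proves 4. ∎

***Branch Number.*** Let $\operatorname{br}(K,U)$ be the least $c$ for which these conditions hold, or $\infty$ if there is none. By condition 3, it is the Schwarz genus of the projection $U\to K$.

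***DFSP.*** The *Degree-Free Synthesis Problem* $\mathrm{DFSP}(m,k,c)$ takes a specification with $\dim K\le m$ and $k$ outputs, and asks whether $\operatorname{br}(K,U)\le c$. The number $n$ of inputs is unrestricted.

***Certificates.*** Correctness of a given rational program is decidable by Tarski's theorem [24]. So, when the answer is positive, a program satisfying condition 4 can be found by enumeration. Its verification conditions can be written as strict inequalities on compact basic semialgebraic sets. After adding a ball constraint, they have the Putinar certificates [20] used in [12]. The difficulty lies in recognizing the negative instances.

## 3 Our Algorithm for DFSP

### 3.1 Overview and Illustration

The input is a specification $(K,U)$ and a number $c$ such that (1) holds with $m=\dim K$.

***Step 1: Removing the Branches.*** The algorithm checks that every fibre $U_x$ is nonempty, and rejects otherwise. It then forms
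$$E=U^{[c]}:=\{(x,y_1,\dots,y_c)\in K\times\mathbb R^{kc} : y_i\in U_x\text{ for some }i\}.$$
This set is relatively open. By Lemma 2.1, $\operatorname{br}(K,U)\le c$ if and only if $E$ has a selection over all of $K$.

***Step 2: Triangulating the Precondition.*** The algorithm identifies $K$ with a finite simplicial complex $T$ such that $E$ is a product over each open simplex. For a closed simplex $\sigma$, we write $\sigma^\circ$ for its relative interior and $E|\sigma$ for the part of $E$ above $\sigma$.

***Step 3: Building a Finite Model.*** The algorithm replaces the sets $E|\sigma$ by finite complexes $Y_\sigma$, with $Y_\tau\subseteq Y_\sigma$ whenever $\tau$ is a face of $\sigma$.

***Step 4: Solving the Model.*** The algorithm decides whether some continuous map on $T$ sends every $\sigma$ into $Y_\sigma$. If not, it rejects. Otherwise it enumerates rational $c$-branch programs until one satisfies condition 4 of Lemma 2.1.

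**Example 3.1.** For Figure 1 with $c=1$, Step 2 can use the vertices $\pm1,\pm\frac34,\pm\frac14$. Above $[-\frac14,\frac14]$ there are three components: lower, middle and upper. The edges to the left force the map to use the lower component. The edges to the right force it to use the upper one. Hence Step 4 rejects. With $c=2$, every $Y_\sigma$ is connected and Step 4 accepts.

### 3.2 Mathematical Toolkit

All maps below are continuous, and PL means piecewise linear. A nonempty space is *$r$-connected* if its homotopy groups vanish in degrees $0,\dots,r$. Every nonempty space is $(-1)$-connected. A pair $(B,A)$ is *$r$-connected* if, for each $e\le r$, every map $(D^e,\partial D^e)\to(B,A)$ can be deformed into $A$ with its boundary fixed.

**Theorem 3.2** (Triangulation and Hardt triviality [13], [2, Theorems 9.2.1 and 9.3.2]). *A compact semialgebraic set has a semialgebraic triangulation in which each of finitely many given semialgebraic subsets is a union of open simplices. For a continuous semialgebraic map $E\to K$, there is a finite semialgebraic partition of $K$ such that, over each part $C$, the set $E$ is semialgebraically homeomorphic to a product $C\times F$, compatibly with the projections to $C$.*

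These objects can be computed. They exist over the real algebraic numbers, and whether given formulas define such objects is a first-order statement. Enumeration and Tarski's procedure therefore find them.

**Theorem 3.3** (Freudenthal; see [14, Corollary 4.24]). *Let $Y$ be an $r$-connected finite complex, with $r\ge0$. Let $P$ be the space of paths in its suspension $SY$ from the south pole to the north pole. Embed $Y$ in $P$ by sending each point to its meridian. Then $SY$ is $(r+1)$-connected and $(P,Y)$ is $(2r+1)$-connected.*

**Theorem 3.4** (Brown [3]). *Given a finite simply connected complex $W$ and $e\ge2$, one can compute the isomorphism type of the finitely generated abelian group $\pi_e(W)$.*

**Corollary 3.5.** *For such $W$ and $e$, one can compute PL maps representing generators of $\pi_e(W)$. Given finitely many PL maps from oriented $e$-spheres to $W$, one can compute the lattice of integer relations among their classes.*

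*Proof.* Attaching $(e+1)$-cells along given maps produces a finite simply connected complex. Its $\pi_e$ is the quotient of $\pi_e(W)$ by their classes. To find generators, enumerate maps until this quotient is trivial.

A finitely generated abelian group is not isomorphic to a proper quotient of itself. Hence a map is null-homotopic exactly when attaching a cell along it preserves the isomorphism type of $\pi_e$. We can therefore test any proposed relation.

Append generators to the given list, and enumerate valid relations until the abelian group they present is isomorphic to $\pi_e(W)$. By the same fact about quotients, these relations generate all relations. Finally, intersect this lattice with the coordinates of the original list. ∎

***Carriers.*** A *carrier* on $T$ is a family $(B_\sigma)$ of subspaces of one space, with $B_\tau\subseteq B_\sigma$ whenever $\tau$ is a face of $\sigma$. A map or homotopy is *$B$-carried* if it keeps each $\sigma$ inside $B_\sigma$. We use the following standard facts.

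**Lemma 3.6.** *(i) Let $f$ be a carried map on $T$. A carried homotopy of its restriction to a subcomplex extends to a carried homotopy of $f$.*

*(ii) Let $A_\sigma\subseteq B_\sigma$ be carriers such that every pair $(B_\sigma,A_\sigma)$ is $(\dim T)$-connected. Then every $B$-carried map has a $B$-carried homotopy to an $A$-carried map.*

*Proof.* For (i), extend over one simplex at a time, using a retraction of $\sigma\times[0,1]$ onto $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$. For (ii), induct on skeleta. If the map is already $A$-carried on $\partial\sigma$, deform it on $\sigma$ into $A_\sigma$ with the boundary fixed, and apply (i). ∎

The next lemma shows what additional branches provide: each raises the guaranteed connectivity of the fibres by one.

**Lemma 3.7.** *If $U_x$ is nonempty, then the fibre of $U^{[c]}$ over $x$ is $(c-2)$-connected.*

*Proof.* Call this fibre $V_c$, so that $V_1=U_x$. It is the union of the open sets $V_{c-1}\times\mathbb R^k$ and $\mathbb R^{k(c-1)}\times V_1$, whose intersection is $V_{c-1}\times V_1$. Thus $V_c$ is homotopy equivalent to the double mapping cylinder of the projections
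$$V_{c-1}\leftarrow V_{c-1}\times V_1\to V_1,$$
which is the join $V_{c-1}*V_1$. The join of a $p$-connected space and a $q$-connected space is $(p+q+2)$-connected [18]. The claim follows by induction. ∎

The projection $E\to K$ is usually not a fibration, since components of its fibres can appear and merge. Openness nevertheless makes the existence of a selection a homotopy problem.

**Lemma 3.8** (Straightening). *Let $E\subseteq T\times\mathbb R^N$ be relatively open, and a product over every open simplex of $T$.*

*(i) For $x\in\sigma^\circ$, the inclusion of $E_x$ in $E|\sigma$ is a weak homotopy equivalence.*

*(ii) $E$ has a selection over $T$ if and only if some map $f:T\to E$ satisfies $f(\sigma)\subseteq E|\sigma$ for all $\sigma$.*

*Proof.* Let $b$ be the barycentre of $\sigma$.

(i) Take a map $(q,y):(D^e,\partial D^e)\to(E|\sigma,E|\sigma^\circ)$. Its image is compact and $E$ is open. Hence $((1-t)q+tb,\,y)$ stays in $E|\sigma$ for all sufficiently small $t\ge0$. This is a homotopy of maps of pairs, and it lies in $E|\sigma^\circ$ for $t>0$. So $E|\sigma^\circ\subseteq E|\sigma$ is a weak equivalence. Since $E|\sigma^\circ\cong\sigma^\circ\times E_x$, the claim follows.

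(ii) The graph of a selection gives such a map. Conversely, we deform $f$ through carried maps into a section of $E\to T$, one skeleton at a time. It is already a section over the vertices.

Let $\sigma$ have positive dimension, and suppose $f(z)=(z,y(z))$ for $z\in\partial\sigma$. Write the points of $\sigma$ as $(1-t)z+tb$. For small $\delta>0$, openness shows that
$$(1-t)z+tb\ \longmapsto\ \bigl((1-t)z+tb,\ y(z)\bigr),\qquad 0\le t\le\delta,$$
is a section over a collar of $\partial\sigma$. Insert this collar, followed by its reverse, at the boundary of $f|_\sigma$. This deforms $f|_\sigma$ inside $E|\sigma$, with $\partial\sigma$ fixed, into a map that agrees with the displayed section on the collar.

Let $D\subseteq\sigma^\circ$ be the remaining ball, on which $t\ge\delta$. By the proof of (i), we can deform $f|_D$ into $E|\sigma^\circ\cong\sigma^\circ\times F$ with $\partial D$ fixed. Its first component already equals the inclusion on $\partial D$. Move this component linearly to the inclusion $D\subseteq\sigma^\circ$. The result is a section over $\sigma$. Lemma 3.6(i) extends these deformations to $T$, which completes the induction. ∎

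### 3.3 Details of Steps 3 and 4

***Step 3: The Finite Model.*** Put $N=kc$, and identify $\mathbb R^N$ semialgebraically with $(-1,1)^N$. Triangulate $T\times[-1,1]^N$ so that $E$ is a union of open simplices and every $\sigma\times[-1,1]^N$ is a subcomplex. In the barycentric subdivision, let $Y$ be the full subcomplex spanned by the barycentres that lie in $E$. Set $Y_\sigma=Y\cap(E|\sigma)$.

A point of $E$ has positive weight on the barycentre of the original open simplex containing it. Shrink its weights on vertices outside $Y$ to zero, and renormalize. This is a deformation retraction of $E$ onto $Y$ that keeps every point in its original open simplex. It therefore retracts each $E|\sigma$ onto $Y_\sigma$.

By Lemma 3.8, $Y_\sigma$ is weakly equivalent to $E_x$ for $x\in\sigma^\circ$, and
$$\operatorname{br}(K,U)\le c\iff\text{there is a $Y$-carried map on }T. \tag{2}$$

***Step 4.(i): The Cases $m\le1$ and $k=c=1$.*** A carried map picks a component $Y'_\sigma$ of each $Y_\sigma$, with $Y'_\tau\subseteq Y'_\sigma$ for all faces $\tau$ of $\sigma$. Conversely, given such a choice, we can build a carried map simplex by simplex. For $m\le1$ this needs only connectedness. For $k=c=1$, the fibres are disjoint unions of intervals, so every $Y'_\sigma$ is contractible. The algorithm tries the finitely many choices.

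***Step 4.(ii): The Case $c\ge2$ and $m\le2c-3$.*** By Lemma 3.7, the next proposition applies with $r=c-2$.

**Proposition 3.9.** *There is an algorithm with the following behaviour. Given $r\ge0$, a finite complex $T$ of dimension at most $2r+1$, and a carrier of $r$-connected subcomplexes $Y_\sigma$ of a finite complex $Y$, it decides whether a $Y$-carried map exists.*

*Proof.* Let $p_-$ and $p_+$ be the poles of $SY$. They belong to every $SY_\sigma$. Let $P_\sigma$ be the space of paths in $SY_\sigma$ from $p_-$ to $p_+$, and let $L_\sigma$ be the space of loops in $SY_\sigma$ at $p_-$. By Theorem 3.3 and Lemma 3.6(ii), it suffices to decide whether a $P$-carried map exists.

List the simplices by nondecreasing dimension, and let $T_j$ consist of the first $j$ of them. Let $G_j$ be the group of carried homotopy classes of $L$-carried maps on $T_j$, under pointwise concatenation. If $h$ is one $P$-carried map on $T_j$, then every other such map $h'$ is carried-homotopic to $gh$, where $g=h'h^{-1}$ represents an element of $G_j$.

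*The group $G_j$ is abelian.* Each $L_\sigma$ is $r$-connected and has the pointed homotopy type of a CW complex [19]. We may choose this complex to have one vertex and no other cells of dimension at most $r$. Hence $(L_\sigma\times L_\sigma,\ L_\sigma\vee L_\sigma)$ is $(2r+1)$-connected. By Lemma 3.6(ii), any two $L$-carried maps $g,g'$ can be deformed so that, at each point, at least one of them is the constant loop. Reparametrizing the loops then gives a carried homotopy from $gg'$ to $g'g$.

*The obstruction is additive.* Let $\sigma$ be the next simplex, of dimension $e$. A $P$-carried or $L$-carried map $h$ on $T_j$ gives a map $\partial\sigma\times[0,1]\to SY_\sigma$ that is constant at both ends. Extend it by these constants over $\sigma\times\{0,1\}$. This gives a map on the sphere $\partial(\sigma\times[0,1])$. Since $SY_\sigma$ is simply connected, it has a well-defined class
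$$o(h)\in\pi_e(SY_\sigma),$$
which we take to be zero when $e\le1$. The map $h$ extends over $\sigma$ exactly when $o(h)=0$. The class is invariant under carried homotopy, and stacking two prisms gives $o(gh)=o(g)+o(h)$.

*The procedure.* We maintain a $P$-carried map $h$ on $T_j$, and maps $g_1,\dots,g_s$ whose classes generate $G_j$. We start from the empty complex. By the preceding paragraphs, a $P$-carried map on $T_{j+1}$ exists if and only if
$$o(h)+\sum_i n_i\,o(g_i)=0 \tag{3}$$
has an integer solution. Corollary 3.5 lets us decide this. If there is no solution, we reject. Otherwise, we replace $h$ by an extension of $g_1^{n_1}\cdots g_s^{n_s}h$ over $\sigma$.

To update the generators, compute a basis of the lattice $\{n\in\mathbb Z^s:\sum_i n_i\,o(g_i)=0\}$. Extend $g_1^{n_1}\cdots g_s^{n_s}$ over $\sigma$ for each basis vector $n$. Since $G_j$ is abelian, these products generate the image of the restriction $G_{j+1}\to G_j$. By Lemma 3.6(i), an element of its kernel has a representative that is constant on $T_j$, and so comes from $\pi_{e+1}(SY_\sigma)$. Adding generators of this group gives generators of $G_{j+1}$.

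*Effectivity.* All maps are stored as rational PL maps $T_j\times[0,1]\to SY$. Concatenation and reversal preserve this form. Whenever an extension exists, relative simplicial approximation [25] provides a rational PL extension, which enumeration finds. We accept after processing the last simplex. ∎

### 3.4 Soundness and Completeness

**Theorem 3.10.** *On every input satisfying (1), the algorithm terminates. If some loop-free polynomial program with at most $c$ paths is correct, it returns a correct $c$-branch program with rational coefficients. Otherwise it rejects.*

*Proof.* If a fibre is empty, no program is correct and Step 1 rejects. Otherwise, Steps 2 and 3 terminate by Theorem 3.2. Steps 4.(i) and 4.(ii) cover all cases of (1) and decide the right-hand side of (2). If it holds, the final enumeration terminates by Lemma 2.1. If it fails, the same lemma rules out every program with at most $c$ paths. ∎

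**Corollary 3.11.** *Suppose all fibres are nonempty, and let $m=\dim K$. Then $\operatorname{br}(K,U)\le m+1$, and one can compute a correct program with $\max\{\operatorname{br}(K,U),\lceil(m+3)/2\rceil\}$ branches.*

*Proof.* For $c=m+1$, each $Y_\sigma$ is $(m-1)$-connected, so a carried map can be built without obstruction. The equivalence (2), whose proof does not use (1), gives the bound. For the second claim, run the algorithm with increasing $c$, starting at $\lceil(m+3)/2\rceil$. ∎

## 4 Undecidability

***Changing the Domain.*** Adding unused inputs or outputs does not change the branch number. Nor does moving the precondition into the postcondition. More precisely, after rescaling so that $K\subseteq[0,1]^n$, we can replace $(K,U)$ by
$$\Bigl([0,1]^n,\ U\cup\bigl(([0,1]^n\setminus K)\times\mathbb R^k\bigr)\Bigr). \tag{4}$$
This preserves openness, linearity and the set of correct programs.

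***Labels.*** For $d\ge1$, let $\Lambda=\{-d-1,\dots,d+1\}$. Let $\Delta$ be the simplex with vertex set $\Lambda$, and $\Delta^{(j)}$ its $j$-skeleton. The *support* of a point of $\Delta$ is the set of labels with positive barycentric coordinate.

Let $S_+$ and $S_-$ be the boundaries of the faces on $\{0,\dots,d+1\}$ and $\{-d-1,\dots,0\}$. They are $d$-spheres meeting at the vertex $0$, and we fix orientations of both. Sending all negative labels to $0$ defines a simplicial retraction $\rho_+:\Delta^{(d)}\to S_+$. Define $\rho_-$ symmetrically.

### 4.1 Three or More Branches

The first lemma is a standard colouring argument from dimension theory.

**Lemma 4.1.** *Let $(O_\ell)_{\ell\in\Lambda}$ be an open semialgebraic cover of $K$, and let*
$$U=\bigcup_\ell O_\ell\times(\ell-\tfrac13,\ell+\tfrac13). \tag{5}$$
*Call $\psi:K\to\Delta$ admissible if $x\in O_\ell$ whenever $\ell\in\operatorname{supp}\psi(x)$. Then $\operatorname{br}(K,U)\le c$ if and only if there is an admissible map into $\Delta^{(c-1)}$.*

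*Proof.* Suppose $c$ open sets with selections cover $K$. Rounding a selection gives a locally constant label. Combine the corresponding vertices of $\Delta$ using a partition of unity. The resulting map is admissible, and its supports have size at most $c$.

Conversely, order the coordinates of $\psi(x)$ as $\psi_{(1)}(x)\ge\psi_{(2)}(x)\ge\cdots$, padding with zeros. Since $\psi_{(c+1)}=0$, the open sets $W_j=\{\psi_{(j)}>\psi_{(j+1)}\}$ with $1\le j\le c$ cover $K$. On $W_j$, the set of labels with the $j$ largest coordinates is locally constant and lies in the support. Its least element is a selection. ∎

***Grid Systems.*** A *grid system* has integer unknowns $\xi_1,\dots,\xi_p$ and $\eta_1,\dots,\eta_q$, some of which are *pinned* to $1$ or $-1$. Its equations are
$$\sum_{(i,j)\in J_t}\xi_i\eta_j=0,\qquad t=1,\dots,s, \tag{6}$$
where the sets $J_t$ are nonempty and pairwise disjoint.

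**Lemma 4.2.** *Solvability of grid systems is undecidable.*

*Proof.* By the negative solution of Hilbert's tenth problem [16], it is undecidable whether a system of equations of the forms $z=1$, $z+z'=z''$ and $zz'=z''$ has an integer solution. Write each equation as a vanishing sum of products of two factors, where each factor is a variable or $\pm1$. Replace every occurrence of a left factor by a fresh $\xi_i$ and every occurrence of a right factor by a fresh $\eta_j$. Pin those that replace constants.

It remains to equate the occurrences of each variable. We enforce $\xi_i=\eta_j$ by the equation $\xi_i\eta'+\xi'\eta_j=0$, with fresh unknowns pinned to $\eta'=1$ and $\xi'=-1$. Two unknowns of the same kind are equated through a fresh unknown of the other kind. No product occurs twice. ∎

**Theorem 4.3.** *For every $c\ge3$, it is undecidable whether a linear specification with precondition $[0,1]^{2c-2}$ and one output has branch number at most $c$.*

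*Proof.* Let $d=c-1\ge2$, and fix a grid system. We construct a polyhedron $K\subseteq\mathbb R^{2d}$ and a specification of the form (5). Its branch number will be at most $d+1$ exactly when the system is solvable. The theorem then follows from (4).

*Step 1: Rows, columns and wires.* Use coordinates $(u,v)\in\mathbb R^d\times\mathbb R^d$ and the maximum norm. Let $e_1$ be the first unit vector of $\mathbb R^d$. Row $i$ is the plane $v=ie_1$, and column $j$ is the plane $u=je_1$. They cross at $z_{ij}=(je_1,ie_1)$.

Start with the cube $[-1,\max(p,q)+1]^{2d}$. For each pair $(i,j)$ that belongs to no $J_t$, remove the open cube of radius $1/4$ around $z_{ij}$. The result $K$ is a compact orientable $2d$-manifold with boundary. Let $A_i$ and $B_j$ be its intersections with row $i$ and column $j$. These are properly embedded $d$-manifolds, and they are connected because $d\ge2$. They have transversal discs
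$$D_i=\{(0,v):\|v-ie_1\|\le\tfrac14\},\qquad D'_j=\{(u,0):\|u-je_1\|\le\tfrac14\}.$$

For each $t$, join the points $z_{ij}$ with $(i,j)\in J_t$ by a rational polygonal tree $\Gamma_t$ in the interior of $K$. Choose the trees to be pairwise disjoint, to avoid the discs, and to meet the rows and columns only at their own crossing points. This is possible because all the sets to be avoided have codimension at least two. Put
$$\Gamma=\bigcup_t\Gamma_t,\qquad A=\Gamma\cup\bigcup_iA_i,\qquad B=\Gamma\cup\bigcup_jB_j.$$
Then $A\cap B=\Gamma$.

Triangulate $K$ so that all these sets, and the boundaries of the discs, are subcomplexes. Subdivide barycentrically, so that they and their unions become full subcomplexes. For $X\in\{A,B,\Gamma\}$, let $O_X$ be the union of the open simplices that have a vertex in $X$. Then $K\setminus O_X$ is a subcomplex and a deformation retract of $K\setminus X$. Any subcomplex that misses $X$ also misses $O_X$.

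Moreover, $O_A\cap O_B=O_\Gamma$. Indeed, an edge from a vertex of $A$ to a vertex of $B$ lies in $A\cup B$ by fullness, so one of its ends lies in $A\cap B$.

*Step 2: The cup product computes the equations.* We use integer coefficients. Poincaré–Lefschetz duality [23] gives
$$H^h(K,K\setminus O_X)\cong H^h(K,K\setminus X)\cong H_{2d-h}(X,X\cap\partial K).$$
The trees have dimension less than $d$, so $H^d(K,K\setminus O_A)$ is free of rank $p$. Let $\alpha_i$ be the pullback of the orientation class of $(\mathbb R^d,\mathbb R^d\setminus\{ie_1\})$ under $(u,v)\mapsto v$. It evaluates to $1$ on $(D_i,\partial D_i)$ and to $0$ on the other row discs. Hence the $\alpha_i$ form a basis, and evaluation on the discs gives the coordinates in this basis. Define a basis $\beta_j$ of $H^d(K,K\setminus O_B)$ in the same way.

We also have $H^{2d}(K,K\setminus O_\Gamma)\cong H_0(\Gamma)=\mathbb Z^s$. The product $\alpha_i\smile\beta_j$ is the local orientation class at $z_{ij}$, with a sign independent of $i$ and $j$. Orient $K$ so that this sign is positive. The product is then the $t$-th basis vector if $(i,j)\in J_t$, and is zero if $z_{ij}$ was removed. Therefore
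$$\Bigl(\sum_i\xi_i\alpha_i\Bigr)\smile\Bigl(\sum_j\eta_j\beta_j\Bigr)=0\iff(\xi,\eta)\text{ satisfies (6)}. \tag{7}$$

*Step 3: The specification.* Choose a rational $\varepsilon\in(0,1/4)$ such that the slabs $K\cap\{\|v-ie_1\|\le\varepsilon\}$ lie in $O_A$ and the slabs $K\cap\{\|u-je_1\|\le\varepsilon\}$ lie in $O_B$.

For each pinned $\xi_i$, choose a rational PL map $\varphi_i:\mathbb R^d\to S_+$. It should equal the vertex $0$ outside the $\varepsilon$-cube around $ie_1$, and have the pinned value as its degree on that cube. Call $D_i$ a *pinned disc*, and put $\varphi(0,v)=\varphi_i(v)$ on it. Treat each pinned $\eta_j$ in the same way, using $D'_j$ and $S_-$.

The labels allowed at $x\in K$ are as follows.

- If $x$ lies on a pinned disc, the allowed labels are those in $\operatorname{supp}\varphi(x)$.
- Otherwise, $0$ is allowed, positive labels are allowed exactly when $x\in O_A$, and negative labels are allowed exactly when $x\in O_B$.

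The first rule only removes labels that the second would allow, and it removes each label on a closed set. So the set $O_\ell$ where $\ell$ is allowed is open. Formula (5) now defines a linear specification, which is computable from the grid system.

*Step 4: From a program to a solution.* Let $\psi:K\to\Delta^{(d)}$ be admissible. It maps $K\setminus O_A$ into $S_-$ and $K\setminus O_B$ into $S_+$. Let $\iota_\pm\in H^d(S_\pm,0)$ be the orientation classes, and define integers $\xi_i,\eta_j$ by
$$(\rho_+\psi)^*\iota_+=\sum_i\xi_i\alpha_i,\qquad(\rho_-\psi)^*\iota_-=\sum_j\eta_j\beta_j.$$

On a pinned disc, $\operatorname{supp}\psi(x)\subseteq\operatorname{supp}\varphi(x)$. The linear homotopy from $\psi$ to $\varphi$ therefore stays in the relevant sphere and fixes the boundary of the disc. Thus all pinned unknowns have their required values.

The product of the two displayed classes is pulled back by $\psi$ from $H^{2d}(\Delta^{(d)},S_+\cup S_-)$. This group is zero because $\Delta^{(d)}$ has dimension $d$. By (7), we have a solution.

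*Step 5: From a solution to a program.* Given a solution, choose maps $\varphi_i$ as in Step 3 for the unpinned unknowns as well, with degree $\xi_i$. Define $f_+:K\to S_+$ to be $\varphi_i(v)$ on the slab of row $i$, and $0$ outside these slabs. Define $f_-:K\to S_-$ from the columns in the same way. Evaluation on the discs shows that $f_+^*\iota_+=\sum_i\xi_i\alpha_i$ and $f_-^*\iota_-=\sum_j\eta_j\beta_j$.

Outside $O_\Gamma$, at least one of the two maps equals $0$. We therefore have a map of pairs
$$f=(f_+,f_-):(K,\ K\setminus O_\Gamma)\to(S_+\times S_-,\ S_+\vee S_-).$$
The target pair is $(2d-1)$-connected. Since $d\ge2$, the wedge is simply connected, and the relative Hurewicz theorem identifies $\pi_{2d}$ of the pair with $\mathbb Z$.

As $\dim K=2d$, there is only one obstruction to deforming $f$ into the wedge while fixing $K\setminus O_\Gamma$. It is the primary obstruction [23, Chapter 8],
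$$f^*(\iota_+\times\iota_-)=f_+^*\iota_+\smile f_-^*\iota_-\ \in\ H^{2d}(K,K\setminus O_\Gamma),$$
which vanishes by (7). We obtain a map $\psi:K\to S_+\cup S_-\subseteq\Delta^{(d)}$.

The pinned discs miss $O_\Gamma$, so every label is allowed on $O_\Gamma$. Outside $O_\Gamma$, the map $\psi$ equals $f$, which uses only allowed labels. Hence $\psi$ is admissible, and Lemma 4.1 gives $\operatorname{br}(K,U)\le d+1$. ∎

### 4.2 Two Branches

For $d=1$, removing a crossing disconnects a row, and the preceding proof fails. We use equations in a free group instead.

Let $F$ be the free group on $a,b$, and let $|w|_a$ and $|w|_b$ denote exponent sums. A *counting system* is a finite set of constraints of the forms $w=1$, $|w|_a=0$ and $|w|_b=0$. Here $w$ is a group word in $a$, $b$ and unknowns ranging over $F$. The following fact is known (see [4, 8]), and we include its short proof.

**Lemma 4.4.** *Solvability of counting systems is undecidable.*

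*Proof.* Represent an integer $z$ by an unknown $X$ with $[X,a]=1$, so that $X=a^z$. The constant $1$ and addition are expressed by group equations. For multiplication, let $X,X',X''$ represent $z,z',z''$, and impose $[W,Xb]=1$ and $[V,ab]=1$.

Both $a^zb$ and $ab$ belong to bases of $F$. These equations therefore say that $W=(a^zb)^t$ and $V=(ab)^{t'}$ for integers $t,t'$. The constraints
$$|VX'^{-1}|_a=0,\qquad|WV^{-1}|_b=0,\qquad|WX''^{-1}|_a=0$$
then say that $t=t'=z'$ and $z''=zz'$. Now apply [16]. ∎

**Theorem 4.5.** *It is undecidable whether a linear specification with one output, whose precondition is a two-dimensional polyhedron in $\mathbb R^3$, has branch number at most two.*

*Proof.* Take $d=1$, so that $\Delta^{(1)}$ is the complete graph on $\Lambda=\{-2,\dots,2\}$. Identify $F$ with $\pi_1(S_+\cup S_-,0)$, where $a$ goes around $S_+$ and $b$ goes around $S_-$.

*The precondition.* For each constraint of a counting system, take a polygon whose oriented sides spell its word, padded with sides labelled $1$ between the letters. The *type* of the polygon is "equation", "$a$-count" or "$b$-count", according to the constraint. For each unknown $X$, take one further segment labelled $X$. Join every polygon side labelled $X$ to this segment by a rectangular band with boundary word $X\cdot1\cdot X^{-1}\cdot1$. Bands have type "equation".

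The resulting complex $K$ has a computable rational PL embedding in $\mathbb R^3$. Place the polygons and segments disjointly, let the bands leave each segment like the pages of a book, and route them as thin ribbons along disjoint arcs, with half twists where needed.

*The postcondition.* On a side labelled $a$ or $b$, let $\varphi$ be a rational PL loop going once around $S_+$ or $S_-$, respectively. Let $U_x$ be the open $1/3$-neighbourhood of the following set $C_x$.

| Position of $x$ | $C_x$ |
|---|---|
| vertex, or edge labelled $1$ | $\{0\}$ |
| edge labelled $a$ or $b$ | $\operatorname{supp}\varphi(x)$ |
| open edge labelled by an unknown, or open equation face | $\Lambda$ |
| open $a$-count face | $[-2,0]\cup\{1,2\}$ |
| open $b$-count face | $\{-2,-1\}\cup[0,2]$ |

We have $C_x\subseteq C_{x'}$ for all $x'$ near $x$, so $U$ is open.

*From a program to a solution.* Take two open sets with selections that cover $K$, and a subordinate partition of unity. On the edges and equation faces, round the selections and combine their labels as in Lemma 4.1. This gives a map $\psi$ into $\Delta^{(1)}$ that sends every vertex to $0$.

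Each edge now determines an element of $G=\pi_1(\Delta^{(1)},0)$. The constant edges determine their labels, by a linear homotopy. The bands force all edges labelled $X$ to determine the same element. The equation polygons show that all constraints $w=1$ hold in $G$.

On a closed $a$-count face, the selections lie in the $1/3$-neighbourhood of $[-2,0]\cup\{1,2\}$. Label its three components $0,1,2$, and use the same partition of unity. This extends $\rho_+\psi$ from the boundary to a map of the whole face into $S_+$. Hence $\rho_+$ kills the word of that face. The same holds for $\rho_-$ on $b$-count faces.

The group $G$ is free on the six edges that avoid $0$. Killing the four edges that join labels of opposite sign gives a retraction $G\to F$. Both $\rho_+$ and $\rho_-$ factor through this retraction, and on $F$ they are the two exponent sums. Applying the retraction to the values of the unknowns therefore solves the counting system.

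*From a solution to a program.* Extend $\varphi$ over all edges, using loops in $S_+\cup S_-$ that represent the solution, and constant loops on edges labelled $1$. Define $\chi:S_+\cup S_-\to\mathbb R^2$ as follows. It sends the vertex $\ell$ to $(\ell,\ell)$, and sends an edge $\ell<\ell'$ along the broken line
$$(\ell,\ell),\quad(\ell,\ell'),\quad(\ell',\ell').$$
At least one coordinate of $\chi(z)$ always lies in $\operatorname{supp}z$. So $\chi\varphi$ is a selection of $U^{[2]}$ over the edges.

Over an open face, $U^{[2]}$ has a constant fibre $W$, which contains the image of $\chi$. We claim that the boundary loop of the face is null-homotopic in $W$. For an equation face, it is already null-homotopic in $S_+\cup S_-$. For an $a$-count face, $W$ contains the square $[-2,0]^2\supseteq\chi(S_-)$. Thus $\chi$ kills $b$, and hence every word whose $a$-exponent sum is zero. The case of $b$-count faces is symmetric.

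The selection therefore extends over every face, and $\operatorname{br}(K,U)\le2$. ∎

### 4.3 One Branch and Consequences

***Proof of Theorem 1.2.*** Theorem 3.10 gives decidability under (1). Suppose (1) fails. If $c\ge3$, then $m\ge2c-2$ and Theorem 4.3 applies. If $c=2$, then $m\ge2$ and Theorem 4.5 applies. If $c=1$, then $m,k\ge2$. In this case, apply the equivalence
$$\operatorname{br}(K,U)\le2\iff\operatorname{br}(K,U^{[2]})\le1$$
to the instances of Theorem 4.5. The specification $U^{[2]}$ is linear and has two outputs. ∎

By (4), the last two cases also give undecidability on $[0,1]^3$. For one branch, we can trade an input for an output.

**Proposition 4.6.** *It is undecidable whether a linear specification on a square, with three outputs, has branch number one.*

*Proof.* Fix a finite presentation $\langle s_1,\dots,s_p\mid r_1,\dots,r_q\rangle$ with undecidable word problem [15]. Let $H$ be the free group on the $s_i$, and let $H'$ be a primed copy. Mihailova's subgroup of $H\times H'$ is generated by the pairs $(s_i,s_i')$ and $(1,r_j')$. It contains $(1,w')$ exactly when $w=1$ in the presented group [17, 15].

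Let $L$ and $L'$ be disjoint families of $p$ lines each in $\mathbb R^3$, all parallel. The complement of $L\cup L'$, with base point $y_0$, has fundamental group $H*H'$. Its inclusions into $\mathbb R^3\setminus L$ and $\mathbb R^3\setminus L'$ induce the projections to $H$ and $H'$. By general position, it contains an embedded polygonal wedge of circles at $y_0$ representing the elements $s_is_i'$ and $r_j'$. Let $V$ be an open regular neighbourhood of this wedge that avoids the lines. The image of $\pi_1(V)$ in $H\times H'$ is Mihailova's subgroup.

Put $K=[-1,1]^2$. Given $w$, choose a PL map $\gamma:\partial K\to\mathbb R^3\setminus L'$ that represents $w'$ along the right side and equals $y_0$ elsewhere. For $x\in\partial K$, let $U_x$ be the open $\delta$-cube around $\gamma(x)$. Take $\delta$ so small that these cubes miss $L'$ and the cube around $y_0$ lies in $V$. At interior points, let $U_x$ be $\mathbb R^3\setminus L$, $V$ or $\mathbb R^3\setminus L'$ according as $x_1<0$, $x_1=0$ or $x_1>0$. This specification is open and linear.

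On the middle segment $x_1=0$, a selection determines an element of $\pi_1(V)$. The left half of the square forces its image in $H$ to be $1$. The right half forces its image in $H'$ to be $w'$. Conversely, a loop in $V$ with these images, together with $\gamma$, extends over both halves. Hence a selection exists exactly when $w=1$ in the presented group. ∎

**Corollary 4.7.** *Suppose (1) fails. No computable function of the specification bounds the least degree of a correct $c$-branch program on all solvable linear instances of $\mathrm{DFSP}(m,k,c)$.*

*Proof.* The existence of a correct program of a given degree is a sentence in the first-order theory of the reals. A computable bound would therefore decide the problem. ∎

Finally, the boolean structure of the postconditions is not needed for hardness.

**Proposition 4.8.** *When (1) fails, $\mathrm{DFSP}(m,k,c)$ remains undecidable for postconditions consisting of one polynomial inequality $f(x,y)>0$.*

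*Proof.* Take a specification $(K,U)$ constructed in the proof of Theorem 4.3 or 4.5, before applying (4). Put $M=d+1$. Each $U_x$ is the $1/3$-neighbourhood of a set $C_x\subseteq[-M,M]$ made of integer points and intervals with integer ends. Triangulate $K$ so that $C_x$ is constant on open simplices. Passing to a face can only shrink $C_x$.

Let $\mu:\mathbb R\to[-M,M]$ be continuous and nondecreasing, with $\mu=\ell$ on $[\ell-\frac13,\ell+\frac13]$ for all $\ell\in\Lambda$. Then $\mu(U_x)\subseteq C_x$. Define $\lambda:K\to K$ by subtracting $1/(\dim K+2)$ from each barycentric coordinate, replacing negative values by zero, and renormalizing. Every $x$ has a neighbourhood that $\lambda$ maps into the smallest closed simplex containing $x$. Hence
$$C=\overline{\{(x,y):y\in C_{\lambda(x)}\}}$$
is a computable compact semialgebraic subset of $U$.

If the maps $s_i$ satisfy condition 2 of Lemma 2.1 for $U$, then the maps $\mu s_i\lambda$ satisfy it with $C$ in place of $U$. So every postcondition between $C$ and $U$ has the same branch number as $U$.

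By Stone–Weierstrass, some rational polynomial $f_0$ exceeds $1$ on $C$ and is negative on $(K\times[-M-2,M+2])\setminus U$. For large $N$, the polynomial
$$f=f_0-\bigl(y/(M+1)\bigr)^{2N}$$
is positive on $C$ and negative on $(K\times\mathbb R)\setminus U$. Such an $f$ can be found by enumeration. This proves the claim for $c\ge2$.

For $c=1$, apply the same approximation between the compact set $C^{[2]}\cap(K\times[-M,M]^2)$ and $U^{[2]}$, subtracting one even power for each of the two outputs. ∎
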